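# A SHORT PROOF OF LIN'S RATE OF CONVERGENCE IN EMPIRICAL BAYES ESTIMATION

Claude

*Autonomous unpublished manuscript*

Lin (*Ann. Statist.* **3** (1975) 155–164) showed that a kernel empirical Bayes estimator has excess risk $O(n^{-q})$ with $q=h(r-m)/\{(h+2)(r+1)\}$. Here the numerator of the Bayes rule combines the marginal density and its first $m$ derivatives with square integrable coefficients, and the derivative of order $r>m$ is bounded. The exponent $h$ comes from an assumed bound on the cost of truncating the denominator, and the kernels, bandwidth and truncation level are matched to $m$, $r$ and $h$. We give a short, self-contained proof. In place of separate error bounds for the density and its derivatives, it uses one sample mean, whose kernel is orthogonal to the Taylor polynomial of the density. Lin's restriction $h\le1$ is not needed.

*Key words and phrases.* Empirical Bayes, excess risk, kernel estimator, ratio estimator, polynomial reproduction.

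**1. Introduction.** Suppose that $\theta$ is drawn from a prior $G$ and that, given $\theta$, an observation $x$ has density $f(x\mid\theta)$ on $(a,\infty)$, where $a\ge-\infty$. A function $\lambda(\theta)$ with $\int\lambda^2\,dG<\infty$ is to be estimated under squared error loss. Put

$$f(x)=\int f(x\mid\theta)\,dG(\theta),\qquad g(x)=\int\lambda(\theta)f(x\mid\theta)\,dG(\theta).$$

The Bayes rule is the posterior mean $d_G(x)=g(x)/f(x)$. It is defined where $f(x)>0$, hence with probability one, and its risk $B(G)$ is finite.

In the empirical Bayes problem of Robbins (1964), $G$ is unknown, but one has past observations $x_1,\dots,x_n$ with density $f$, independent of one another and of $(x,\theta)$. A rule $d_n(x)=d_n(x_1,\dots,x_n;x)$ has risk $B_n=E\{d_n(x)-\lambda(\theta)\}^2$, and the question is how fast $B_n-B(G)$ tends to zero.

Following work of Johns and Van Ryzin (1972) on two-action problems, Lin (1975, Theorem 3.2) obtained a rate for exponential families $f(x\mid\theta)=H(x)c(\theta)e^{-\theta x}$ in which

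$$g(x)=\sum_{t=0}^m w_t(x)f^{(t)}(x)\tag{1.1}$$

with known functions $w_t$. He first proves a theorem on the bias and mean square error of a kernel estimator of each $f^{(t)}$. He then splits the excess risk into errors due to the numerator, the denominator and the truncation. Singh (1976, 1979) and Pensky (1997) obtained rates for other estimators. The same three-way split appears in the recent bound of Zhao and Sugasawa (2026, Theorem 3.2) for a heteroscedastic normal model. We know of no later proof for Lin's own estimator.

We do not bound the errors of the numerator $g_n$ and the denominator $f_n$ separately. Apart from truncation, the error of their ratio is controlled by the single quantity $g_n-d_Gf_n$, which estimates zero. This quantity is a sample mean, and the equation $g-d_Gf=0$ says exactly that its kernel is orthogonal to the Taylor polynomial of $f$ at $x$. Its second moment can therefore be bounded from the height and width of that kernel alone.

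The devices used here are classical. Centering a ratio in this way is familiar from Fieller (1954). The two-action rules of Johns and Van Ryzin likewise estimate $g$ minus a fixed multiple of $f$. Bounding a bias by polynomial reproduction is standard for local polynomial estimators; see Tsybakov (2009, Section 1.6). Our contribution is to combine them so that Lin's preliminary theory of derivative estimation is no longer required. No result from these papers is used in the proof.

We assume (1.1) throughout, but make no other use of the exponential form. Section 2 describes the estimator, Section 3 proves the theorem, and Section 4 revisits Lin's example.

**2. The empirical Bayes estimator.** For $t=0,\dots,m$, let $K_t$ be a bounded measurable function that vanishes outside a finite interval $(0,u_t)$ and satisfies

$$\int u^tK_t(u)\,du=1.\tag{2.1}$$

Given $x>a$ and a bandwidth $a_n>0$, put

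$$\phi_t(y)=\frac1{a_n^{t+1}}\sum_{s=0}^t(-1)^s\binom ts\frac1{t-s+1}K_t\left\{\frac{y-x}{(t-s+1)a_n}\right\}.\tag{2.2}$$

With $U=\max_t\,(t+1)u_t$, the definition shows that

$$|\phi_t|\le 2^t a_n^{-t-1}\sup|K_t|,\qquad \phi_t=0\ \text{ outside }\ J=(x,\,x+Ua_n).\tag{2.3}$$

Lin's estimators of $f(x)$ and $g(x)$ are

$$f_n(x)=\frac1n\sum_{j=1}^n\phi_0(x_j),\qquad g_n(x)=\frac1n\sum_{j=1}^n\sum_{t=0}^m w_t(x)\phi_t(x_j).$$

For a truncation level $\delta_n>0$, his empirical Bayes rule is

$$d_n(x)=\frac{g_n(x)}{f_n^*(x)},\qquad f_n^*(x)=\begin{cases}f_n(x)&\text{if }|f_n(x)|>\delta_n,\\ \delta_n&\text{otherwise.}\end{cases}\tag{2.4}$$

**3. The rate of convergence.** Fix an integer $r>m$, and require of the kernels that

$$\int u^kK_t(u)\,du=0\qquad(t<k<r,\ \ t=0,\dots,m).\tag{3.1}$$

We write $E_x$, $P_x$ and $\operatorname{Var}_x$ when $x$ is held fixed. The letter $C$ denotes constants that do not depend on $x$, $n$, $a_n$ or $\delta_n$. The symbol $\asymp$ means that the ratio of the two sides stays between two positive constants.

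LEMMA 3.1. *Under* (2.1) *and* (3.1), *every polynomial $p$ of degree less than $r$ satisfies $\int\phi_t(y)p(y)\,dy=p^{(t)}(x)$ for $t=0,\dots,m$.*

PROOF. Let $D$ denote differentiation, so that $p(x+v)=(e^{vD}p)(x)$, a finite sum. Substitute $y=x+(t-s+1)a_nu$ in the $s$th term of (2.2) and sum by the binomial theorem. This gives

$$\int\phi_t(y)p(y)\,dy=a_n^{-t}\int K_t(u)\,\big[e^{a_nuD}(e^{a_nuD}-1)^tp\big](x)\,du.$$

The power series of $e^z(e^z-1)^t$ begins with $z^t$, and $D^rp=0$. Hence the factor multiplying $K_t(u)$ is $(a_nu)^tp^{(t)}(x)$ plus a linear combination of the powers $u^k$ with $t<k<r$. Now apply (2.1) and (3.1). ∎

We can now prove Lin's theorem.

THEOREM 3.1. *Assume* (1.1), *let $d_n$ be the rule* (2.4), *and let $r>m$ and $h>0$. Take*

$$a_n\asymp n^{-1/\{2(r+1)\}},\qquad \delta_n\asymp n^{-(r-m)/\{(h+2)(r+1)\}}.\tag{3.2}$$

*Suppose that*

(i) *the kernels are as in Section 2 and satisfy* (3.1);

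(ii) *$f^{(r)}$ exists and is bounded on $(a,\infty)$;*

(iii) $\int w_t^2f\,dx<\infty$ *for* $t=0,\dots,m$;

(iv) $\int d_G^2f\,dx<\infty$;

(v) $T_n:=\int d_G^2(x)\,P_x\{|f_n(x)|\le\delta_n\}\,f(x)\,dx=O(\delta_n^h)$.

*Then*

$$0\le B_n-B(G)=O(n^{-q}),\qquad q=\frac{h(r-m)}{(h+2)(r+1)}.\tag{3.3}$$

PROOF. Let $n$ be so large that $a_n\le1$, and fix $x$ with $f(x)>0$. Put

$$\psi(y)=\sum_{t=0}^m w_t(x)\phi_t(y)-d_G(x)\phi_0(y),\qquad R_n=g_n(x)-d_G(x)f_n(x)=\frac1n\sum_{j=1}^n\psi(x_j).$$

Let $p$ be the Taylor polynomial of $f$ at $x$ of order $r-1$. By Lemma 3.1 and (1.1),

$$\int\psi p\,dy=g(x)-d_G(x)f(x)=0.$$

By (2.3), $\psi$ vanishes outside $J$ and $|\psi|\le CW(x)a_n^{-m-1}$, where $W=|d_G|+\sum_t|w_t|$. By (ii) and Taylor's theorem, $\int_J|f-p|\,dy\le Ca_n^{r+1}$. Therefore

$$E_xR_n^2=\frac{\operatorname{Var}_x\psi(x_1)}n+\Big\{\int_J\psi\,(f-p)\,dy\Big\}^2\le CW^2(x)\rho_n,\qquad \rho_n:=\frac{n^{-1}+a_n^{2r+2}}{a_n^{2m+2}}.\tag{3.4}$$

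Let $I_n$ be the indicator of $\{|f_n(x)|\le\delta_n\}$. By (2.4), $|f_n^*|\ge\delta_n$ and $|f_n-f_n^*|\le2\delta_nI_n$ at the point $x$, so

$$|d_n-d_G|=\frac{|R_n+d_G(f_n-f_n^*)|}{|f_n^*|}\le\frac{|R_n|}{\delta_n}+2|d_G|I_n.\tag{3.5}$$

Given all the observations, $\lambda(\theta)$ has mean $d_G(x)$, and thus $B_n-B(G)=E\{d_n(x)-d_G(x)\}^2$. Square (3.5) and take expectations. Since $\int W^2f\,dx<\infty$ by (iii) and (iv), inequality (3.4) yields

$$0\le B_n-B(G)\le C\rho_n/\delta_n^2+8T_n.\tag{3.6}$$

Finally, (3.2) gives $\rho_n\asymp n^{-(r-m)/(r+1)}\asymp\delta_n^{h+2}$. Together with (v), this makes both terms on the right of (3.6) $O(\delta_n^h)=O(n^{-q})$. ∎

Each of (i)–(v) is implied by Lin's condition with the same number. His smoothness assumption on $H$ is not needed beyond (ii), and neither is his restriction $h\le1$.

The orders in (3.2) are those that Lin selects in the proofs of his Theorems 3.1 and 3.2. He writes only an upper bound for $a_n$, but his display (3.11) uses the lower bound as well. We have put these choices into the statement, and Section 4 shows that the conclusion can fail if the exponent of $\delta_n$ is left arbitrary. Inequality (3.6) itself holds under (i)–(iv) for every $n$, every $a_n\in(0,1]$ and every $\delta_n>0$.

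The rest of the paper is not needed for the theorem. We first replace (v) by a condition that does not involve the estimator. An analogous condition appears in Zhao and Sugasawa (2026, Remark 3.5).

COROLLARY 3.1.1. *Theorem* 3.1 *remains true if* (v) *is replaced by*

(vi) $\int_{\{f\le s\}}d_G^2f\,dx=O(s^h)$ *as* $s\downarrow0$.

PROOF. Let $a_n\le1$. Since $\int\phi_0p\,dy=f(x)$, the calculation (3.4) with $\phi_0$ in place of $\psi$ gives

$$E_x\{f_n(x)-f(x)\}^2\le C\rho_n.\tag{3.7}$$

Where $f(x)>2\delta_n$, Chebyshev's inequality then gives $P_x\{|f_n(x)|\le\delta_n\}\le C\rho_n/\delta_n^2$. Hence, by (iv),

$$T_n\le C\rho_n/\delta_n^2+\int_{\{f\le2\delta_n\}}d_G^2f\,dx.\tag{3.8}$$

Under (3.2) and (vi) this is $O(\delta_n^h)$. ∎

For instance, suppose that $P\{f(x)\le s\}=O(s^\beta)$ for some $\beta>0$. If $d_G$ is bounded, (vi) holds with $h=\beta$. If $\int|d_G|^{2+\eta}f\,dx<\infty$ for some $\eta>0$, Hölder's inequality gives (vi) with $h=\beta\eta/(2+\eta)$. With the choice (3.2), these are the rates of Lin's Corollaries 3.2.2 and 3.2.1, respectively.

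**4. An example.** As in Lin (1975, Section 4), take $f(x\mid\theta)=\theta e^{-\theta x}$ for $x>0$, $\lambda(\theta)=\theta$, and a gamma prior with shape $\nu>0$ and scale one. Then

$$f(x)=\nu(1+x)^{-\nu-1},\qquad d_G(x)=-\frac{f'(x)}{f(x)}=\frac{\nu+1}{1+x}.$$

Thus $m=1$, $w_0=0$ and $w_1=-1$, and (ii)–(iv) hold for every $r\ge2$. For (i), let $K_t$ be a polynomial of degree less than $r-t$ on $(0,1)$, and zero elsewhere. Equations (2.1) and (3.1) determine its coefficients, because their matrix is the nonsingular Gram matrix of $1,u,\dots,u^{r-t-1}$ for the weight $u^t$.

Put $h_0=(\nu+2)/(\nu+1)$. For $0<s\le\nu$, direct integration gives

$$\int_{\{f\le s\}}d_G^2f\,dx=\frac{\nu(\nu+1)^2}{\nu+2}\Big(\frac s\nu\Big)^{h_0}.\tag{4.1}$$

So Corollary 3.1.1 applies with $h=h_0>1$. With the corresponding choice (3.2), we obtain (3.3) with

$$q=\frac{\nu+2}{3\nu+4}\cdot\frac{r-1}{r+1}.$$

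This exceeds $\frac13$ when $r>3\nu+5$. Lin's exponent for this example, obtained with $h=\nu/(\nu+1)$, is always below $\frac13$.

The same example shows why the truncation level must be specified. Keep $a_n$ as in (3.2), but let $\delta_n=n^{-\gamma}$ with $0<\gamma<(r-1)/\{(h_0+2)(r+1)\}$, so that $\rho_n/\delta_n^2=o(\delta_n^{h_0})$. By (3.8) and (4.1), condition (v) holds with $h=1$.

On the set $\{f\le\delta_n/2\}$ we have $|d_n|\le|g_n|/\delta_n\le d_G/2+|g_n-g|/\delta_n$, and hence

$$d_G/2\le|d_n-d_G|+|g_n-g|/\delta_n.\tag{4.2}$$

Since $g_n-g=R_n+d_G(f_n-f)$ and $W$ is bounded, (3.4) and (3.7) give $E_x(g_n-g)^2\le C\rho_n$. Square (4.2), take expectations over this set, and use (4.1). The result is

$$\delta_n^{h_0}\le C\{B_n-B(G)\}+o(\delta_n^{h_0}).$$

The excess risk is therefore at least a positive multiple of $n^{-\gamma h_0}$ for large $n$. For sufficiently small $\gamma$, the conclusion (3.3) with $h=1$ fails although (i)–(v) hold.
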